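# Zeroth-Order Online ADMM: A Short Convergence Analysis and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the regret theorem of Liu, Chen, Chen and Hero (2018) for the zeroth-order online alternating direction method of multipliers (ZOO-ADMM). The theorem cannot be proved as printed, because it is false. With the recommended step sizes, a scalar instance has average regret $\Omega(T^{-1/4})$ after $T$ iterations, whereas $O(T^{-1/2})$ is claimed. We give a short, self-contained proof of a corrected theorem for the same algorithm, assumptions and range of parameters. The proof uses two optimality conditions, one telescoping sum, a Taylor estimate and Young's inequality. The corrected bound has two new terms, each attained up to a factor of $16$. It yields the published inequality verbatim under an explicit condition on the parameters, and the advertised rate $O(\sqrt m/\sqrt T)$ in dimension $m$ under a suitable penalty.

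## 1 Introduction

Online ADMM minimizes a stream of convex losses together with a regularizer that is coupled to them by a linear constraint (Wang and Banerjee, 2012; Suzuki, 2013; Ouyang et al., 2013). When only function values are available, gradients can be replaced by random finite differences. Duchi et al. (2015) analyzed this for mirror descent, and Gao et al. (2018) for stochastic ADMM. Liu et al. (2018) introduced the online version, ZOO-ADMM. Their Theorem 1 bounds the regret of iterates that have been *repaired* to satisfy the constraint in every round.

Their argument imports Theorem 4 of Suzuki (2013) and Lemma 1 of Duchi et al. (2015). It then works with a skew-symmetric primal-dual map, an auxiliary dual sequence, a test multiplier and six boundary terms. Our proof needs none of these. Two steps of the published argument are also invalid, and we know of no earlier correction.

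Our ingredients have precedents. The quantity that we telescope is the Douglas–Rachford variable of ADMM (Eckstein and Bertsekas, 1992). The closest short analysis is that of Lu and Yang (2023), following He and Yuan (2012). They use the corresponding seminorm, and they control inexact steps through the diameter of the domain, as we do. Their results concern a fixed objective and a fixed metric, without repair. Wang and Banerjee (2012, Theorem 5) bound the regret of repaired iterates for an online ADMM with exact minimization, using a penalty of order $\sqrt T$. They also use increasing penalties, and their longer version retains the half-step residual that appears below. Splitting the gradient estimate into a directional derivative and a remainder follows Duchi et al. (2015).

Our contributions are the following.

- We prove a corrected regret theorem from first principles, with one argument for both types of repair.
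- We give a parameter condition under which the published inequality holds unchanged.
- We derive rates for stochastic optimization, strongly convex losses and minibatches of directions.
- We refute both halves of the published theorem and show that neither new term can be dropped.

## 2 ZOO-ADMM: from the Published Bound to a Correct One

We study the problem

$$
\min_{x\in\mathcal X,\;y\in\mathcal Y}\ \frac1T\sum_{t=1}^T f_t(x)+\phi(y)\quad\text{subject to}\quad Ax+By=c. \tag{1}
$$

Here $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^d$ are closed and convex, and $f_t=f(\cdot\,;w_t)$ and $\phi$ are real-valued convex functions. We write $(x^*,y^*)$ for a solution, and $\|\cdot\|$ for the Euclidean and spectral norms.

### 2.1 Background on ZOO-ADMM

Fix a penalty $\rho>0$, non-increasing positive sequences $\{\eta_t\}$ and $\{\beta_t\}$, and $\alpha\ge1+\rho\eta_1\|A\|^2$. Then $G_t:=\alpha I-\rho\eta_tA^\top A\succeq I$. Let $\mu$ be a distribution with $\mathbb E_\mu[zz^\top]=I$. Starting from $x_1\in\mathcal X$, $y_1\in\mathcal Y$ and $\lambda_1=0$, ZOO-ADMM draws $z_t\sim\mu$ and computes

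$$
\hat g_t=\frac{f_t(x_t+\beta_tz_t)-f_t(x_t)}{\beta_t}\,z_t, \tag{2}
$$

$$
x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\hat g_t,x\rangle-\langle\lambda_t,Ax\rangle+\frac\rho2\|Ax+By_t-c\|^2+\frac{\|x-x_t\|_{G_t}^2}{2\eta_t}\Big\}, \tag{3}
$$

$$
y_{t+1}=\arg\min_{y\in\mathcal Y}\Big\{\phi(y)-\langle\lambda_t,By\rangle+\frac\rho2\|Ax_{t+1}+By-c\|^2\Big\}, \tag{4}
$$

$$
\lambda_{t+1}=\lambda_t-\rho\,r_{t+1},\qquad\text{where } r_t:=Ax_t+By_t-c. \tag{5}
$$

If $B$ is invertible, the repaired pair is $(x_t,y_t')$ with $y_t'=B^{-1}(c-Ax_t)$. If $A$ is invertible, it is $(x_t',y_t)$ with $x_t'=A^{-1}(c-By_t)$. In the first case the expected average regret is

$$
\overline{\mathrm{Regret}}_T=\frac1T\,\mathbb E\sum_{t=1}^T\big[f_t(x_t)+\phi(y_t')-f_t(x^*)-\phi(y^*)\big],
$$

and the second case is analogous.

### 2.2 Motivation of the Correction

With the constants of Sec. 3, put

$$
S_T:=R^2\sum_{t=2}^T\max\Big\{\frac{\alpha}{2\eta_t}-\frac{\alpha}{2\eta_{t-1}}-\frac\sigma2,\,0\Big\}.
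$$

Theorem 1 of Liu et al. (2018) asserts, for both types of repair, that

$$
\overline{\mathrm{Regret}}_T\le\frac{S_T}{T}+\frac{mL_1^2}{T}\sum_{t=1}^T\eta_t+\frac{M^2L_g^2}{4T}\sum_{t=1}^T\eta_t\beta_t^2+\frac KT, \tag{6}
$$

where $K$ does not depend on $T$. Its proof has two gaps.

First, Suzuki's inequality is applied as though $\hat g_t$ were a gradient. This discards $\langle\nabla f_t(x_t)-\hat g_t,\,x_t-x^*\rangle$, whose mean need not vanish.

Second, that inequality holds for one test multiplier shared by all rounds. It is applied with $B^{-\top}\partial\phi(y_t')$ or $A^{-\top}\nabla f_t(x_t')$, which change with $t$.

Sec. 5 shows that each gap, on its own, leads to a counterexample.

## 3 Convergence Analysis of ZOO-ADMM

We work under the assumptions of Liu et al. (2018).

- *Assumption A:* $\mathcal X$ and $\mathcal Y$ have diameter at most $R$, and $A$ or $B$ is invertible.
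- *Assumption B:* $\mathbb E\|\nabla f_t(x)\|^2\le L_1^2$ for every $t$ and every $x\in\mathcal X$.
- *Assumption C:* $\nabla f_t$ is $L_g(w_t)$-Lipschitz, and $\mathbb E[L_g(w_t)^2]\le L_g^2$.
- *Assumption D:* The subgradients of $\phi$ on $\mathcal Y$ have norm at most $L_2$.
- *Assumption E:* $M:=(\mathbb E_\mu\|z\|^6)^{1/2}<\infty$, and $\mathbb E_\mu\|\langle a,z\rangle z\|^2\le m\|a\|^2$ for all $a$.

As usual, the $w_t$ are independent, which covers arbitrary deterministic sequences and i.i.d. samples. The $z_t$ are independent of each other and of $\{w_t\}$. The parameter $\sigma\ge0$ satisfies

$$
f_t(x)-f_t(\tilde x)\le\langle\nabla f_t(x),x-\tilde x\rangle-\frac\sigma2\|x-\tilde x\|^2\qquad(x,\tilde x\in\mathcal X). \tag{7}
$$

Let $\Lambda_t$ be $\|B^{-\top}\partial\phi(y_t')\|$ or $\|A^{-\top}\nabla f_t(x_t')\|$, according to the type of repair, where $\partial\phi$ denotes a subgradient. Let $\Lambda$ satisfy $\mathbb E\Lambda_t^2\le\Lambda^2$ for all $t$. Thus $\Lambda$ bounds the multiplier on which the published $K$ depends.

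This is not an additional assumption. The repaired points lie in a fixed compact set, so a finite $\Lambda$ exists that is independent of $T$ and of the algorithm's parameters. If Assumptions D and B also hold at the repaired points, one can take $\Lambda=\|B^{-1}\|L_2$ and $\Lambda=\|A^{-1}\|L_1$, respectively.

**Theorem 1.** *Under Assumptions A–E, set*

$$
b_t:=\tfrac12RL_gM\beta_t,\qquad K:=\frac{\alpha R^2}{2\eta_1}+\frac\rho2\|B\|^2R^2+L_2R .
$$

*The following hold for $\{x_t,y_t'\}$ if $B$ is invertible, and for $\{x_t',y_t\}$ if $A$ is invertible.*

*(a) For all admissible parameters,*

$$
\overline{\mathrm{Regret}}_T\le\frac{S_T}{T}+\frac{mL_1^2}{T}\sum_{t=1}^T\eta_t+\frac KT+\frac1T\sum_{t=1}^Tb_t+\frac{\alpha\Lambda^2}{\rho}. \tag{8}
$$

*(b) The published bound (6) holds with this $K$ whenever*

$$
\alpha\ge1+2\rho\eta_1\|A\|^2\quad\text{and}\quad b_t+\frac{\Lambda^2}{\rho}\le\frac{mL_1^2\eta_t}{2}\ \text{ for all } t\le T. \tag{9}
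$$

**Proof:** See Sec. 7.2. ∎

The last two terms of (8) are the costs of bias and of repair. The term in $\eta_t\beta_t^2$ of (6) is no longer needed.

To obtain a rate, choose

$$
\eta_t\equiv\eta=\frac{C_1}{\sqrt{mT}},\qquad\beta_t=\frac{C_2}{Mt},\qquad\rho=\frac1\eta,\qquad\alpha=1+\|A\|^2, \tag{10}
$$

with constants $C_1,C_2>0$. Then $S_T=0$, $K=O(\sqrt{mT})$ and $\sum_tb_t=O(1+\log T)$. Hence the unmodified algorithm has regret $O(\sqrt m/\sqrt T)$.

Condition (9) is compatible with the same rate. Keep this $\eta$, and take $\rho\eta$ to be a large constant, $\beta_t/\eta$ a small constant, and $\alpha=1+2\rho\eta\|A\|^2$.

## 4 Convergence for Special Cases

We now treat stochastic optimization, strongly convex losses and minibatches.

If only the running average is repaired, the cost of repair is paid once. Any fixed penalty then suffices.

**Corollary 1.** *Let the $w_t$ be i.i.d., and let $(x^*,y^*)$ minimize $F(x,y):=\mathbb E_wf(x;w)+\phi(y)$ under the constraints of (1). Let $B$ be invertible, and let $\Lambda$ bound $\|B^{-\top}\partial\phi\|$ on $B^{-1}(c-A\mathcal X)$. For $\eta_t=C_1/\sqrt{mt}$ and $\beta_t=C_2/(Mt)$, the averages $\bar x_T,\bar y_T'$ of $x_t,y_t'$ over $t\le T$ satisfy*

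$$
\mathbb E F(\bar x_T,\bar y_T')-F(x^*,y^*)\le\Big(\frac{\alpha R^2}{2C_1}+C_1L_1^2\Big)\frac{\sqrt m}{\sqrt T}+\frac{RL_gC_2(1+\log T)}{2T}+\frac{K_1}{T},
$$

*where $K_1=K+\Lambda R(\|A\|+\|B\|)+\Lambda^2/(2\rho)$.*

**Proof:** See Sec. 7.3. ∎

The rate in Corollary 1 of Liu et al. (2018) is therefore correct, and its coefficient $2C_1L_1^2$ can be halved.

For regret, an increasing penalty removes the need to know $T$ and gives the strongly convex rate. This is a modification of the algorithm.

**Corollary 2.** *Use the penalty $\rho_t=1/\eta_t$ in computing $y_t$, $\lambda_t$, $G_t$ and $x_{t+1}$. Let $\alpha=1+\|A\|^2$ and $\beta_t=C_2/(Mt)$. Then the regret is $O(\sqrt m/\sqrt T)$ for $\eta_t=C_1/\sqrt{mt}$. If $\sigma>0$, it is $O(m\log T/T)$ for $\eta_t=\alpha/(\sigma t)$.*

**Proof:** See Sec. 7.4. ∎

**Corollary 3.** *If (2) is averaged over $q$ independent directions, then Theorem 1 holds with $m$ replaced by $m_q=1+(m-1)/q$. Using $m_q$ in (10) gives regret $O(\sqrt{1+m/q}/\sqrt T)$.*

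**Proof:** See Sec. 7.5. ∎

We claim no such gain from averaging observations along a single direction. When the observations coincide, that averaging leaves (2) unchanged.

## 5 Counterexamples

**Proposition 1.** *Each of the following occurs on an instance with $m=1$ that satisfies Assumptions A–E. Parts (a)–(c) concern $\{x_t,y_t'\}$.*

*(a) With $\eta_t=t^{-1/2}$, any constant $\beta_t$, and $\Lambda=0$, the regret tends to $b_1/16>0$.*

*(b) With $\eta_t=t^{-1/2}$, $\rho=1$, linear losses and any $\{\beta_t\}$, the regret is at least $\frac2\pi T^{-1/4}-O(T^{-1/2})$.*

*(c) With any $\rho>0$, any constant step size $\eta\le1/\rho$, linear losses, $L_1=\frac12$ and $\Lambda=1$, the lower limit of the regret is at least $\alpha\Lambda^2/(16\rho)$.*

*(d) With linear losses, (6) fails for $\{x_t',y_t\}$, whatever the constant $K$.*

**Proof:** See Sec. 7.6. ∎

In (a) and (b), the right side of (6) is $O(T^{-1/2})$, so (6) fails for every constant $K$. Part (b) uses the recommended step sizes and has exact gradient estimates and bounded multipliers. Parts (a) and (c) show that each new term of (8) is attained up to a factor of $16$. In (a), (b) and (d), the repaired pairs also stay in $\mathcal X\times\mathcal Y$.

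## 6 Conclusion

One telescoping identity is enough to analyze ZOO-ADMM. The published regret bound omits the costs of bias and of repair. It is false in general and true under (9). The rate $O(\sqrt m/\sqrt T)$ holds for regret when the penalty is suitably large or increasing, and for the stochastic running average under any fixed penalty.

## 7 Supplementary Material

### 7.1 Key Notations

Define the step, the half-step residual and their combined size by

$$
\delta_t=x_{t+1}-x_t,\qquad u_t=Ax_{t+1}+By_t-c=r_t+A\delta_t,\qquad D_t=\frac{\|\delta_t\|_{G_t}^2}{2\eta_t}+\frac\rho2\|u_t\|^2 .
$$

For a feasible pair $(x^*,y^*)$, let $p_t=\lambda_t+\rho B(y_t-y^*)$. By (5),

$$
p_{t+1}=\lambda_t-\rho A(x_{t+1}-x^*),\qquad p_t-p_{t+1}=\rho u_t. \tag{11}
$$

We use Young's inequality in the form $as-s^2/(2\gamma)\le\gamma a^2/2$ for $\gamma>0$. Sums run over $1\le t\le T$.

### 7.2 Proof of Theorem 1

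**Step 1: telescoping.** This step is deterministic. It is valid for any vectors $\hat g_t$ and any feasible pair $(x^*,y^*)$. Translate the variables so that $x^*=0$ and $y^*=0$, and hence $c=0$. The optimality conditions of $x_{t+1}$ and $y_t$, tested at $0$, are

$$
\langle\hat g_t,x_{t+1}\rangle\le\langle\lambda_t-\rho u_t,Ax_{t+1}\rangle+\frac1{\eta_t}\langle x_t-x_{t+1},G_tx_{t+1}\rangle,
$$

$$
\phi(y_t)-\phi(0)\le\langle\lambda_t,By_t\rangle .
$$

The second uses (5) and requires $t\ge2$. For $t=1$ it holds with $L_2R$ added on the right, since $\lambda_1=0$.

Add the two inequalities. By (11), the terms containing $A$ and $B$ combine into

$$
\langle u_t,\lambda_t-\rho Ax_{t+1}\rangle=\frac1\rho\langle p_t-p_{t+1},p_{t+1}\rangle .
$$

The identity $2\langle v-v',v'\rangle=\|v\|^2-\|v'\|^2-\|v-v'\|^2$ now gives

$$
\langle\hat g_t,x_{t+1}\rangle+\phi(y_t)-\phi(0)+D_t\le\frac{\|x_t\|_{G_t}^2-\|x_{t+1}\|_{G_t}^2}{2\eta_t}+\frac{\|p_t\|^2-\|p_{t+1}\|^2}{2\rho}, \tag{12}
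$$

again with $L_2R$ added when $t=1$.

Subtract $\frac\sigma2\|x_t\|^2$ and sum over $t$. Since $G_t/\eta_t-G_{t-1}/\eta_{t-1}=(\alpha/\eta_t-\alpha/\eta_{t-1})I$, the terms in $x_2,\dots,x_T$ on the right total at most $S_T$. Since $G_1\preceq\alpha I$ and $p_1=\rho By_1$, the initial terms total at most $K$. In the original coordinates,

$$
\sum_t\Big[\langle\hat g_t,x_{t+1}-x^*\rangle-\frac\sigma2\|x_t-x^*\|^2+\phi(y_t)-\phi(y^*)+D_t\Big]+\frac{\|p_{T+1}\|^2}{2\rho}\le S_T+K. \tag{13}
$$

**Step 2: the gradient estimate.** Let $g_t=\nabla f_t(x_t)$ and $h_t=\langle g_t,z_t\rangle z_t$. The direction $z_t$ is independent of $(x_t,w_t,x^*)$. Given these variables, $h_t$ therefore has mean $g_t$, and Assumptions B and E give $\mathbb E\|h_t\|^2\le mL_1^2$.

Taylor's inequality gives $\|\hat g_t-h_t\|\le\frac12L_g(w_t)\beta_t\|z_t\|^3$. As $\|x_{t+1}-x^*\|\le R$,

$$
\mathbb E\langle\hat g_t,x_{t+1}-x^*\rangle\ge\mathbb E\langle h_t,x_{t+1}-x^*\rangle-b_t\ge\mathbb E\langle g_t,x_t-x^*\rangle-\mathbb E\big[\|h_t\|\|\delta_t\|\big]-b_t .
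$$

Inserting this and (7) into (13) yields

$$
\begin{aligned}
&\mathbb E\sum_t\big[f_t(x_t)+\phi(y_t)-f_t(x^*)-\phi(y^*)\big]+\frac{\mathbb E\|p_{T+1}\|^2}{2\rho}\\
&\qquad\le S_T+K+\sum_tb_t+\sum_t\mathbb E\big[\|h_t\|\|\delta_t\|-D_t\big].
\end{aligned} \tag{14}
$$

**Step 3: the repair.** We have $y_t'-y_t=-B^{-1}r_t$ or $x_t'-x_t=-A^{-1}r_t$. By convexity, either repair raises the loss of round $t$ by at most $\Lambda_t\|r_t\|$. Hence

$$
T\,\overline{\mathrm{Regret}}_T\le S_T+K+\sum_t(b_t+\mathbb EQ_t),\qquad Q_t:=\|h_t\|\|\delta_t\|+\Lambda_t\|r_t\|-D_t .
$$

For (a), use $\|r_t\|\le\|u_t\|+\|A\|\|\delta_t\|$ and $G_t\succeq I$. Young's inequality in $\|\delta_t\|$ and in $\|u_t\|$ gives

$$
Q_t\le\frac{\eta_t}2\big(\|h_t\|+\|A\|\Lambda_t\big)^2+\frac{\Lambda_t^2}{2\rho}\le\eta_t\|h_t\|^2+\frac{\alpha\Lambda_t^2}{\rho},
$$

where the last step uses $\eta_t\|A\|^2\le(\alpha-1)/\rho$. Taking expectations proves (8).

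For (b), the first condition in (9) gives $G_t\succeq I+\rho\eta_tA^\top A$. Since $\|A\delta_t\|^2+\|u_t\|^2\ge\frac12\|r_t\|^2$, we get $D_t\ge\frac1{2\eta_t}\|\delta_t\|^2+\frac\rho4\|r_t\|^2$. Young's inequality gives $Q_t\le\frac{\eta_t}2\|h_t\|^2+\Lambda_t^2/\rho$. By the second condition, $b_t+\mathbb EQ_t\le mL_1^2\eta_t$, which proves (6). ∎

### 7.3 Proof of Corollary 1

By convexity,

$$
T\,F(\bar x_T,\bar y_T')\le\sum_tF(x_t,y_t)+\Lambda\Big\|\sum_tr_t\Big\|.
$$

By (11), $\sum_tr_t=B(y_1-y^*)-A(x_{T+1}-x_1)-p_{T+1}/\rho$. Therefore

$$
\Lambda\Big\|\sum_tr_t\Big\|\le\Lambda R(\|A\|+\|B\|)+\frac{\Lambda^2}{2\rho}+\frac{\|p_{T+1}\|^2}{2\rho}.
$$

Since $w_t$ is independent of $x_t$, we have $\mathbb EF(x_t,y_t)=\mathbb E[f_t(x_t)+\phi(y_t)]$. Apply (14) with $\|h_t\|\|\delta_t\|-D_t\le\frac{\eta_t}2\|h_t\|^2$ to obtain

$$
T\big(\mathbb EF(\bar x_T,\bar y_T')-F(x^*,y^*)\big)\le S_T+K_1+\sum_tb_t+\frac{mL_1^2}{2}\sum_t\eta_t .
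$$

The claim follows from $S_T\le\alpha R^2/(2\eta_T)$, $\sum_tt^{-1/2}\le2\sqrt T$ and $\sum_tt^{-1}\le1+\log T$. ∎

### 7.4 Proof of Corollary 2

Use the translated coordinates of Step 1 and put $\lambda_0=\rho_1r_1$. In round $t$, replace $p_t$ by $\lambda_t+\rho_tBy_t=\lambda_{t-1}-\rho_tAx_t$, and $p_{t+1}$ by $\lambda_t-\rho_tAx_{t+1}$. The derivation of (12) is unchanged. Its right side becomes $V_t(x_t,\lambda_{t-1})-V_t(x_{t+1},\lambda_t)$, where

$$
V_t(x,\lambda)=\frac{\|x\|_{G_t}^2}{2\eta_t}+\frac{\|\lambda-\rho_tAx\|^2}{2\rho_t}=\frac{\alpha\|x\|^2}{2\eta_t}-\langle\lambda,Ax\rangle+\frac{\|\lambda\|^2}{2\rho_t}.
$$

We have $V_t\ge0$. Since $\rho_t$ is non-decreasing, $V_t-V_{t-1}\le(\frac\alpha{2\eta_t}-\frac\alpha{2\eta_{t-1}})\|x\|^2$. So (13) holds without the term in $p_{T+1}$, and with $\rho_1$ in $K$. Steps 2 and 3 then give

$$
T\,\overline{\mathrm{Regret}}_T\le S_T+K+\sum_tb_t+(mL_1^2+\alpha\Lambda^2)\sum_t\eta_t .
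$$

For the first schedule, the right side is $O(\sqrt{mT})$. For the second, $S_T=0$ and the right side is $O(m\log T)$. ∎

### 7.5 Proof of Corollary 3

In Step 2, take $h_t=\frac1q\sum_{j=1}^q\langle g_t,z_{t,j}\rangle z_{t,j}$. Its conditional mean is $g_t$ and its conditional variance is at most $(m-1)\|g_t\|^2/q$. Hence $\mathbb E\|h_t\|^2\le m_qL_1^2$. The bound $R\,\mathbb E\|\hat g_t-h_t\|\le b_t$ persists by the triangle inequality. The proof uses no other property of the estimate. ∎

### 7.6 Proof of Proposition 1

Take $A=1$, $B=-1$, $c=0$, $\alpha=2$, $\sigma=0$, and $z_t$ uniform on $\{\pm1\}$. Then $M=1$, $y_t'=x_t$ and $x_t'=y_t$. Take $\rho=1$ except in (c). In all cases $\rho\eta_t\le1$, so $\alpha$ is admissible. The quadratics below can be continued affinely outside a large interval if global Lipschitz continuity is wanted.

**(a)** Let $\beta_t\equiv\beta$, $R=\beta/2$, $\mathcal X=\mathcal Y=[0,R]$, $\phi=0$, and

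$$
f_t(x)=x+\frac{16}\beta\min\{x,0\}^2 .
$$

The minimizer on $\mathcal X$ is $0$. Also $L_1=1$, $L_g=32/\beta$ and $b_t=8\beta$. The estimates $\hat g_t$ are bounded, and

$$
\mathbb E[\hat g_t\mid x_t]=1-8(\beta-x_t)^2/\beta^2\le-1 .
$$

Apply (13) to the feasible pair $(R,R)$, and use $\hat g_t\delta_t+D_t\ge-\eta_t\hat g_t^2/2$. This gives

$$
\mathbb E\sum_t(R-x_t)\le\mathbb E\sum_t\hat g_t(x_t-R)\le O(\sqrt T).
$$

So the regret $\frac1T\mathbb E\sum_tx_t$ tends to $R=b_1/16$.

**Prescribing a trajectory.** In the remaining parts $f_t(x)=w_tx$, so $\hat g_t=w_t$ and $L_g=0$. We choose $\{y_t\}\subset\mathcal Y$ and $\{\lambda_t\}_{t\ge0}$ with $\lambda_1=0$, and define

$$
x_t=y_t+\frac{\lambda_{t-1}-\lambda_t}{\rho},\qquad w_t=\lambda_t-\rho r_t-\frac{2\delta_t}{\eta_t}. \tag{15}
$$

The first equation is (5), and the second is the stationarity condition of (3). Update (4) holds if $-\lambda_t\in\partial\phi(y_t)$ for all $t$, or if $\mathcal Y$ is a single point. In either case, provided that $x_t\in\mathcal X$, ZOO-ADMM follows this trajectory on the deterministic sequence $\{w_t\}$.

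In each instance the feasible pair $(0,0)$ has zero loss. The regret is therefore at least the average loss of the repaired pairs.

**(b)** Let $\mathcal X=\mathcal Y=[-1,1]$, $\phi(y)=|y|$ and $y_t=0$. Let $\lambda_0=0$ and $\lambda_t=\psi(t)$ for $t\ge1$, where $\psi(s)=\sin(s^{3/4}-1)$. Then $-\lambda_t\in\partial\phi(0)$.

For $s\ge1$ we have $|\psi'(s)|\le\frac34s^{-1/4}$ and $\psi''(s)=O(s^{-1/2})$. Hence $x_t\in\mathcal X$, $x_t=O(t^{-1/4})$ and $\delta_t=O(t^{-1/2})$. In particular, $w_t=\lambda_t-x_t-2\sqrt t\,\delta_t$ is bounded.

We have $2\lambda_tx_t=\lambda_{t-1}^2-\lambda_t^2-x_t^2$ and $-2x_t\delta_t\ge x_t^2-x_{t+1}^2$. Summing, and using that $\sqrt t$ increases,

$$
\sum_tw_tx_t\ge-\frac12-\frac32\sum_tx_t^2-\sqrt T\,x_{T+1}^2\ge-O(\sqrt T).
$$

The bound on $\psi''$ also gives $|x_t|=\int_{t-1}^t|\psi'(s)|\,ds+O(t^{-1/2})$ for $t\ge2$. Thus

$$
\sum_t\phi(y_t')=\sum_t|x_t|=\int_0^{T^{3/4}-1}|\cos v|\,dv+O(\sqrt T)=\frac2\pi T^{3/4}+O(\sqrt T).
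$$

Add the two displays and divide by $T$.

**(c)** Let $\mathcal X=[-1/\rho,1/\rho]$, $\mathcal Y=\{0\}$ and $\phi(y)=|y|$, so that $\Lambda=1$. Choose $\theta\in(0,\pi)$ with $4\sin^2(\theta/2)=\rho\eta/2$, and set

$$
\lambda_t=\frac{\sin((t-1)\theta)}{4\sin(\theta/2)} .
$$

Then $\rho x_t=-\frac12\cos((t-\frac32)\theta)$ and $\rho\delta_t=2\lambda_t-\lambda_{t-1}-\lambda_{t+1}=\rho\eta\lambda_t/2$. So (15) gives $w_t=-\rho x_t$, and $|w_t|\le\frac12$.

The loss of round $t$ is $|x_t|-\rho x_t^2\ge\rho x_t^2$. The average of $\rho x_t^2$ tends to $1/(8\rho)=\alpha\Lambda^2/(16\rho)$.

**(d)** Let $\kappa=32$, $\mathcal X=\mathcal Y=[-2,2]$, $\phi(y)=\kappa y^2/2$ and $\eta_t\equiv\eta\le1$. Choose $\theta\in(0,\pi)$ with $2\sin(\theta/2)=1/\kappa$. For $t\ge0$, set $y_t=\sin((t-1)\theta)$ and $\lambda_t=-\kappa y_t$.

Then $|y_{t+1}-y_t|\le1/\kappa$ and $y_{t+1}-2y_t+y_{t-1}=-y_t/\kappa^2$. By (15),

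$$
|x_t|\le2,\qquad\delta_t=y_{t+1}-y_t-\frac{y_t}\kappa,\qquad\Big|w_t+\frac{2\delta_t}\eta\Big|\le\kappa+1 .
$$

We may thus take $L_1=4/(\kappa\eta)+\kappa+1$. As $T\to\infty$, the right side of (6) tends to $\eta L_1^2$, which is $\frac1{64\eta}+O(1)$ as $\eta\to0$.

On the other hand, the loss of $(x_t',y_t)$ is at least

$$
w_ty_t\ge\frac1\eta\Big(\frac{2y_t^2}\kappa+y_t^2-y_{t+1}^2\Big)-\kappa-1 .
$$

The average of the right side tends to $\frac1{32\eta}-33$. This exceeds $\eta L_1^2$ for a small fixed $\eta$, so (6) fails for large $T$.

The published algorithm repairs $x$ only when $B$ is not invertible. To enforce this case, append to $y$ a coordinate fixed at $0$ and take $B=[-1\ \ 0]$. The trajectory is unchanged. ∎

## References

J. C. Duchi, M. I. Jordan, M. J. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5), 2015. arXiv:1312.2139.

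J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.

X. Gao, B. Jiang and S. Zhang. On the information-adaptive variants of the ADMM: an iteration complexity perspective. *Journal of Scientific Computing*, 76, 2018.

B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 50(2):700–709, 2012.

S. Liu, J. Chen, P.-Y. Chen and A. O. Hero. Zeroth-order online alternating direction method of multipliers: convergence analysis and applications. *AISTATS*, 2018. arXiv:1710.07804.

H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. *ICML*, 2013.

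T. Suzuki. Dual averaging and proximal gradient descent for online alternating direction multiplier method. *ICML*, PMLR 28(1):392–400, 2013.

H. Wang and A. Banerjee. Online alternating direction method. *ICML*, 2012. arXiv:1206.6448; longer version arXiv:1306.3721.
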